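# A Short Proof of the Approximation Theorem for Learning with Missing Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear classifier can be trained to withstand adversarial feature deletion by solving a linear program of exponential size. Dekel and Shamir (2008) replace this program with one of polynomial size and show that the replacement is conservative. It is exact when the feature values lie in $\{0,1\}$ and the deletion budget is an integer. For instances in $[-1,1]^n$ it loses at most $C/\gamma$, where $C$ bounds the weights and $\gamma$ is the margin parameter. We prove all three statements from one summation and one minimal choice of a feature set, without the duality theorem or any fractional solution. We also show that the integrality of the budget, which the original statement leaves implicit, cannot be dropped. Finally, we give a counting proof of the accompanying risk bound, which concerns bounded instances, positive feature values and zero bias.

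## 1. Introduction

A deployed classifier cannot always count on seeing the features it was trained with. A sensor may fail, or a measurement may be skipped to save its cost. One way to prepare is to give each feature a value and to train against an adversary who may erase any set of features whose total value fits within a budget.

The natural linear program (LP) for this task has a constraint for every example and every move of the adversary. The main theorem of Dekel and Shamir (2008, Thm. 1) compares it with an LP that has only $O(mn)$ variables and constraints, where $m$ is the number of examples and $n$ is the number of features.

Their argument passes through three auxiliary optimization problems: an integer program for the adversary, its linear relaxation, and the dual of that relaxation. It uses strong duality and a three-part lemma, stated there without proof. The lemma says that the relaxation is conservative, that it is exact for binary values and an integer budget, and that it has a minimizer with at most one fractional coordinate.

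We need none of these ingredients, because we convert feasible points of the two programs into each other directly. In one direction, we add up constraints. In the other, we take a smallest feature set that the adversary may leave intact and that is cut out by a threshold. The threshold supplies the extra variables of the small program, and minimality bounds the loss by the contribution of a single feature. Exactness and the $C/\gamma$ bound then follow from the same inequality.

### 1.1. Related Work

The model, both programs and the two theorems that we reprove are due to Dekel and Shamir (2008), who build on Globerson and Roweis (2006). An extended version appeared as (Dekel, Shamir & Xiao, 2010). We have not been able to consult the proofs in that version, so our comparisons refer to the conference paper.

The idea of a threshold is classical. The adversary faces a knapsack problem, and our threshold plays the role of the critical ratio in Dantzig's (1957) solution of its relaxation. That this relaxation loses at most one item is well known. A set cut out by a threshold is a minimizer of a Lagrangian, as in (Everett, 1963), and our summation is weak duality written out. For unit values, exactness is a form of the LP description of the sum of the $k$ largest entries of a vector (Ogryczak & Tamir, 2003; Bertsimas & Sim, 2004).

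We claim no new fact about knapsack problems. The textbook route would set aside features with zero value or a nonpositive coefficient, sort the others by a ratio, build a fractional solution, certify its optimality and round it. Our simplification is to replace these steps with one minimal choice, which needs no separate treatment of signs, zeros or ties.

The original risk bound is derived from the PAC-Bayesian theorem (McAllester, 2003). We use instead the standard covering approach to margin bounds (see Anthony & Bartlett, 1999).

## 2. The Two Linear Programs

We write $[n]=\{1,\dots,n\}$ and use bold letters for vectors.

### 2.1. The Feature Deletion Model

We are given examples $(\mathbf x_i,y_i)\in\mathbb R^n\times\{\pm1\}$ for $i\in[m]$, and parameters $\gamma,C>0$. Feature $j$ has a value $v_j\ge0$, and $V(J)=\sum_{j\in J}v_j$. The adversary has a budget $N\ge0$. We set $P=V([n])-N$ and assume $P>0$, since both programs divide by $P$.

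Call $J\subseteq[n]$ *admissible* if $V(J)\ge P$, or equivalently $V([n]\setminus J)\le N$. These are the sets that the adversary may leave intact.

A classifier $(\mathbf w,b)$ is asked to achieve margin $\gamma V(J)/P$ on every admissible $J$, up to a slack $\xi_i$ on example $i$. With the abbreviation

$$a_{i,j}=y_iw_jx_{i,j}-\frac{\gamma v_j}{P},$$

the exponential-size program is

$$
\begin{aligned}
\min_{\mathbf w,b,\boldsymbol\xi}\quad&\frac1{m\gamma}\sum_{i=1}^m\xi_i\\
\text{s.t.}\quad& y_ib+\sum_{j\in J}a_{i,j}\ge-\xi_i\qquad\text{for all } i\text{ and all admissible }J,\\
&\boldsymbol\xi\ge0,\quad\|\mathbf w\|_\infty\le C .
\end{aligned}\tag{1}
$$

### 2.2. The Approximation Theorem

The polynomial-size program is

$$
\begin{aligned}
\min_{\mathbf w,b,\boldsymbol\xi,\boldsymbol\lambda,\boldsymbol\alpha}\quad&\frac1{m\gamma}\sum_{i=1}^m\xi_i\\
\text{s.t.}\quad& y_ib+P\lambda_i-\sum_{j=1}^n\alpha_{i,j}\ge-\xi_i&&\text{for all } i,\\
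&a_{i,j}\ge\lambda_iv_j-\alpha_{i,j}&&\text{for all } i,j,\\
&\boldsymbol\xi,\boldsymbol\lambda,\boldsymbol\alpha\ge0,\quad\|\mathbf w\|_\infty\le C .
\end{aligned}\tag{2}
$$

Eq. (1) and Eq. (2) are the programs numbered (3) and (4) in (Dekel & Shamir, 2008).

**Theorem 1 (Dekel & Shamir, 2008).** *Let $(\mathbf w^*,b^*,\boldsymbol\xi^*,\boldsymbol\lambda^*,\boldsymbol\alpha^*)$ be optimal for Eq. (2).*

*(a) The point $(\mathbf w^*,b^*,\boldsymbol\xi^*)$ is feasible for Eq. (1). Hence the value of Eq. (1) is at most that of Eq. (2).*

*(b) If every $v_j\in\{0,1\}$ and $N$ is an integer, then this point is optimal for Eq. (1).*

*(c) If $\|\mathbf x_i\|_\infty\le1$ for all $i$, then the two values differ by at most $C/\gamma$.*

In the original paper, the integrality of $N$ appears in the supporting lemma but not in the theorem. We show in Sec. 3 that (b) is false without it. The original does not specify the norm in (c), and our hypothesis is the weakest among the $L_p$ norms.

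The proof rests on the following choice. Given $\mathbf a\in\mathbb R^n$, say that $\lambda\ge0$ is a *threshold* for $J\subseteq[n]$ if

$$a_j\le\lambda v_j\ \text{ for } j\in J,\qquad a_j\ge\lambda v_j\ \text{ for } j\notin J.\tag{3}$$

**Lemma 1.** *For every $\mathbf a\in\mathbb R^n$ there is an admissible $J$ with a threshold $\lambda$ such that either $\lambda=0$, or some $k\in J$ satisfies*

$$\lambda v_k=a_k\qquad\text{and}\qquad V(J)-P<v_k.\tag{4}$$

*Proof.* Some admissible set has a threshold, since for large $\lambda$ the set $\{j:a_j\le\lambda v_j\}$ contains every feature of positive value. Among admissible sets with a threshold, let $J$ have the fewest elements. Let $\lambda$ be its least threshold, which exists because the conditions in Eq. (3) are closed.

If $\lambda>0$, then $a_k=\lambda v_k$ for some $k\in J$, as otherwise a slightly smaller $\lambda$ would still satisfy Eq. (3). Thus $\lambda$ is also a threshold for $J\setminus\{k\}$. By minimality this set is not admissible, that is, $V(J)-v_k<P$. ∎

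*Proof of Theorem 1.* Take a feasible point of Eq. (2), an index $i$ and an admissible $J$. Summing the second constraint over $j\in J$ gives

$$y_ib+\sum_{j\in J}a_{i,j}\;\ge\;y_ib+\lambda_iV(J)-\sum_{j\in J}\alpha_{i,j}\;\ge\;y_ib+\lambda_iP-\sum_{j=1}^n\alpha_{i,j}\;\ge\;-\xi_i .$$

The two programs have the same objective, so this proves (a).

Conversely, take any feasible point $(\mathbf w,b,\boldsymbol\xi)$ of Eq. (1). For each $i$, apply Lemma 1 to $(a_{i,1},\dots,a_{i,n})$ to obtain $J_i$ and $\lambda_i$, and set

$$\alpha_{i,j}=\begin{cases}\lambda_iv_j-a_{i,j}&j\in J_i,\\0&j\notin J_i,\end{cases}\qquad\quad\Delta_i=\lambda_i\big(V(J_i)-P\big)\ge0 .$$

Eq. (3) gives $\alpha_{i,j}\ge0$ and $a_{i,j}\ge\lambda_iv_j-\alpha_{i,j}$ for all $j$. Since $J_i$ is admissible,

$$y_ib+P\lambda_i-\sum_{j=1}^n\alpha_{i,j}\;=\;y_ib+\sum_{j\in J_i}a_{i,j}-\Delta_i\;\ge\;-(\xi_i+\Delta_i).$$

Raising each slack $\xi_i$ by $\Delta_i$ therefore yields a feasible point of Eq. (2). If $\lambda_i=0$ then $\Delta_i=0$. Otherwise Eq. (4) holds for some $k$, and we use it as follows.

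- In case (b), $V(J_i)-P$ is a nonnegative integer smaller than $v_k\le1$, so $\Delta_i=0$.
- In case (c), $\Delta_i\le\lambda_iv_k=a_{i,k}\le|w_kx_{i,k}|\le C$.

The objective increases by $\frac1{m\gamma}\sum_i\Delta_i$, which is zero in case (b) and at most $C/\gamma$ in case (c). Together with (a), this proves both claims. ∎

### 2.3. The Generalization Bound

The risk bound of Dekel and Shamir (2008, Thm. 2) also has a short proof, independent of Sec. 2.2. We keep their assumptions: $b=0$, every $v_j>0$, and the examples are drawn i.i.d. from a distribution under which $\|\mathbf x\|_\infty\le1$ almost surely.

The risk $R(\mathbf w)$ is the probability that some admissible $J$ has $y\sum_{j\in J}w_jx_j\le0$. The empirical margin loss $L(\mathbf w)$ is the fraction of training examples for which some admissible $J$ has $y\sum_{j\in J}w_jx_j<\gamma V(J)/P$.

Let $\mathrm{KL}(q\|p)=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}$. For $q\le p$ we have

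$$\mathrm{KL}(q\|p)=\int_q^p\frac{s-q}{s(1-s)}\,ds,\tag{5}$$

so the divergence does not decrease when the interval $[q,p]$ is enlarged. We also use the Chernoff bound (Hoeffding, 1963, Thm. 1): if $\hat p$ is the mean of $m$ independent Bernoulli($p$) variables and $0\le q<p$, then $\Pr(\hat p\le q)\le e^{-m\,\mathrm{KL}(q\|p)}$.

**Theorem 2.** *Under the assumptions above, let $\delta\in(0,1)$ and*

$$B=\ln\frac1\delta+\sum_{j=1}^n\ln\frac{3PC}{\gamma v_j}.$$

*With probability at least $1-\delta$, every $\mathbf w$ with $\|\mathbf w\|_\infty\le C$ satisfies $R(\mathbf w)\le L(\mathbf w)$ or $\mathrm{KL}\big(L(\mathbf w)\|R(\mathbf w)\big)\le B/m$.*

*Proof.* Put $t_j=\gamma v_j/(PC)$. If $\sum_jt_j>n$, then the margin required for $J=[n]$ exceeds $nC$. In that case $L\equiv1$ and there is nothing to prove.

Otherwise, cut the $j$th side of $[-C,C]^n$ into $\lfloor2/t_j\rfloor+1$ equal closed intervals, each shorter than $\gamma v_j/P$. By the AM–GM inequality, the number of resulting boxes is at most

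$$\prod_j\frac{2+t_j}{t_j}\le\prod_j\frac3{t_j}=\delta e^{B}.$$

For a box $Q$, consider the closed set of examples for which $y\sum_{j\in J}u_jx_j\le0$ for some $\mathbf u\in Q$ and some admissible $J$. Let $p_Q$ be its probability and $\hat p_Q$ its frequency in the sample. Admissible sets are nonempty, so replacing $\mathbf u$ by any $\mathbf w\in Q$ changes this sum by less than $\gamma V(J)/P$. Hence

$$\hat p_Q\le L(\mathbf w)\quad\text{and}\quad R(\mathbf w)\le p_Q\qquad\text{for all }\mathbf w\in Q.$$

If some $\mathbf w\in Q$ violates the conclusion, then Eq. (5) shows that $\hat p_Q<p_Q$ and $\mathrm{KL}(\hat p_Q\|p_Q)>B/m$. This event has probability at most $e^{-B}$: if it is nonempty, apply the Chernoff bound at the largest value that $\hat p_Q$ takes on it. A union bound over the boxes completes the proof. ∎

The original bound, for $m\ge2$, reads $R(\mathbf w)\le\sup\{p:\mathrm{KL}(L(\mathbf w)\|p)\le\varepsilon\}$, where

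$$\varepsilon=\frac1{m-1}\Big(\ln\frac m\delta+\sum_{j=1}^n\ln\frac{4PC}{\gamma v_j}\Big).$$

The set in the supremum is nonempty exactly when $\varepsilon\ge0$. In that case $B/m\le\varepsilon$, so Thm. 2 implies the bound. Eq. (5) also gives $\mathrm{KL}(q\|p)\ge(p-q)^2/(2p)$ for $q<p$. Solving this quadratic inequality bounds the supremum by $L(\mathbf w)+\sqrt{2\varepsilon L(\mathbf w)}+2\varepsilon$, which is the explicit form of the original result.

## 3. An Example and Conclusions

We now show that Thm. 1(b) needs an integer budget. Take $n=1$, $v_1=1$, $N=P=\frac12$, $\gamma=1$ and $C=4$, with the two examples $(1,+1)$ and $(0,-1)$. Then $a_{1,1}=w_1-2\le2$ and $a_{2,1}=-2$. The only admissible set is $\{1\}$, so the point $w_1=4$, $b=-2$, $\boldsymbol\xi=0$ shows that Eq. (1) has value $0$. On the other hand, every feasible point of Eq. (2) satisfies

$$
\begin{aligned}
-\xi_1&\le b+\tfrac12\lambda_1-\alpha_{1,1}\le b+\tfrac12(\lambda_1-\alpha_{1,1})\le b+1,\\
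-\xi_2&\le-b+\tfrac12\lambda_2-\alpha_{2,1}\le-b+(\lambda_2-\alpha_{2,1})\le-b-2 .
\end{aligned}
$$

Adding these gives $\xi_1+\xi_2\ge1$, so Eq. (2) has value at least $\frac12$.

Our proof controls the gap between the two programs by one quantity per example: the threshold times the amount by which $V(J)$ overshoots $P$. This also connects parts (b) and (c) of Thm. 1. Suppose that $\|\mathbf x_i\|_\infty\le1$ for all $i$, that $N$ is an integer, and that every $v_j\in\{0,1,\dots,K\}$. Then Eq. (4) gives $V(J)-P\le v_k-1\le(1-1/K)v_k$, and the same proof bounds the gap by $(1-1/K)\,C/\gamma$. This bound vanishes at $K=1$ and tends to $C/\gamma$ as $K$ grows.

## References

Anthony, M., & Bartlett, P. L. (1999). *Neural network learning: Theoretical foundations*. Cambridge University Press.

Bertsimas, D., & Sim, M. (2004). The price of robustness. *Operations Research*, 52, 35–53.

Dantzig, G. B. (1957). Discrete-variable extremum problems. *Operations Research*, 5, 266–277.

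Dekel, O., & Shamir, O. (2008). Learning to classify with missing and corrupted features. *Proceedings of ICML 25*. doi:10.1145/1390156.1390184.

Dekel, O., Shamir, O., & Xiao, L. (2010). Learning to classify with missing and corrupted features. *Machine Learning*, 81, 149–178.

Everett, H. (1963). Generalized Lagrange multiplier method for solving problems of optimum allocation of resources. *Operations Research*, 11, 399–417.

Globerson, A., & Roweis, S. (2006). Nightmare at test time: Robust learning by feature deletion. *Proceedings of ICML 23* (pp. 353–360).

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 13–30.

McAllester, D. A. (2003). Simplified PAC-Bayesian margin bounds. *Proceedings of COLT 16* (pp. 203–215).

Ogryczak, W., & Tamir, A. (2003). Minimizing the sum of the $k$ largest functions in linear time. *Information Processing Letters*, 85, 117–122.
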